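# One Descent Inequality for Federated Masked Random Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Masked Random Noise (FedMRN) is a federated learning method in which clients upload one bit per parameter. However, its published convergence analysis takes five lemmas and separate arguments for strongly convex and non-convex losses. In this paper, we prove both guarantees from two short lemmas. Specifically, we observe that client drift is the aggregation error of a sample of one client, so a single variance bound controls both quantities. This gives one descent inequality, from which each theorem follows in a few lines. The learning rates are unchanged and no constant gets worse. Additionally, the strongly convex bound loses its heterogeneity term, and its drift term shrinks by a factor of eight.

## 1 Introduction

In federated learning (FL), clients take several gradient steps on their own data and a server averages the resulting updates. FedMRN, due to Li et al. [1], replaces each update by masked random noise, both when gradients are computed and when the update is uploaded. Its main theorem is an $\mathcal O(1/T)$ bound for strongly convex losses. A companion theorem gives an $\mathcal O(1/\sqrt T)$ stationarity bound for non-convex losses.

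However, the proof of the main theorem is long. It follows the squared distance to the minimizer $w^*$. To control that distance, it compares each local loss with its own minimum, which takes a chain of convexity estimates and introduces a heterogeneity term $\Gamma$. At the end, it multiplies the distance bound by $L/2$, where $L$ is the smoothness constant.

In this paper, we follow the loss itself. Two observations make this work. First, the noise term in the usual descent inequality carries exactly the factor $L/2$ that the distance argument pays at the end. Working with function values therefore costs nothing, and the distance argument can be dropped. Second, the gap between a client's masked model and the average model has the same form as the server's aggregation error, with one sampled client in place of $K$.

Our contributions are the following:

- We prove Theorems 1 and 2 of [1] from one variance bound and one use of the smoothness inequality per step. Both lemmas are proved in full.
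- We improve the constant in the strongly convex theorem. The proof uses strong convexity once, and only for the global loss.
- We make explicit which hypotheses the original proofs use, and we determine when signed masks satisfy them.

## 2 Related Work

### 2.1 Analyses Based on Distance

Stich [4] analyzed local SGD through a virtual average of the local models, a device that we also use. Li et al. [3] extended this approach to FedAvg with heterogeneous data and client sampling. The strongly convex guarantees for FedBAT [2] and FedMRN [1] extend that result to compressed local training. Qu et al. [5] obtained a bound for FedAvg that has no $\Gamma$ and depends more favorably on the number of local steps. They use a refined distance recursion, convex local losses and a different learning rate, and they have no masking. In contrast, our proof needs no distance recursion.

### 2.2 Analyses Based on Descent

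Our tools are classical. Combining descent with the Polyak–Łojasiewicz (PL) inequality goes back to Polyak; see [6]. Our closing induction is the one in [7, Theorem 4.7]. The descent computation for a biased gradient appears in Ajalloeian and Stich [8], who derive both non-convex and PL rates from it. Versions for local training appear in [9] and in [1, Lemma 5]. Haddadpour and Mahdavi [10] use the PL inequality in FL, under a bounded gradient diversity assumption that [1] does not make. The variance formula for sampling without replacement is also standard; see [11, Lemma 1]. Recently, Wang et al. [12] analyzed non-convex FedAvg under weaker noise assumptions, with separate lemmas for sampling and drift.

We claim none of these tools as new. Our contribution is the reduction in Table 1, which reaches the explicit bounds of [1] while omitting the longest part of their proof.

**Table 1: What becomes of each lemma of [1].**

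| Lemma of [1] | In this paper |
|---|---|
| 1 (gradient variance) | One line in the proof of Lemma 2 |
| 2 (client drift) | Lemma 1 with $m=1$ |
| 3 (aggregation error) | Lemma 1 with $m=K$ |
| 4 (distance recursion) | Not needed |
| 5 (two smoothness expansions) | One expansion in the proof of Lemma 2 |

## 3 Methodology

### 3.1 Problem Formulation

We work in the setting analyzed in [1], with balanced clients, signed masks and no progressive masking. The objective is

$$F(w)=\frac1N\sum_{k=1}^N F_k(w),\qquad w\in\mathbb R^d,\quad N\ge2,$$

with minimum value $F^*$. A bar denotes an average over all $N$ clients.

Local steps are numbered consecutively and divided, by a fixed schedule, into rounds of at most $S$ steps. We write $t_0$ for the first step of the round containing step $t$. Each round starts from the server model $w_{t_0}$ and from zero updates $u_k^{t_0}=0$. Given a random masking operator $\mathcal S$ and a data sample $\xi_k^t$, client $k$ computes

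$$x_k^t=w_{t_0}+\mathcal S(u_k^t),\qquad g_k^t=\nabla F_k(x_k^t,\xi_k^t),\qquad v_k^t=u_k^t-\eta_t g_k^t .$$

If the round continues, then $u_k^{t+1}=v_k^t$. If it ends, the server uses a uniformly random set $\mathcal C$ of $K$ distinct clients and sets

$$w_{t+1}=w_{t_0}+\frac1K\sum_{k\in\mathcal C}\mathcal S(v_k^t).$$

The set $\mathcal C$ is independent of the past and of the local randomness. As in [3], we may therefore let all clients run and draw $\mathcal C$ at the end of the round. Inside a round we define $w_t=w_{t_0}+\bar u^t$. This is the averaged sequence for which [1] proves its theorems.

### 3.2 Stochastic Masking

Every call to $\mathcal S$ uses fresh randomness, independently across clients. We call the masking *unbiased* if, given the past, each output has mean equal to its argument. Our theorems hold for every such operator.

The signed mask of [1] with noise in $\{-a,a\}^d$ has output in $\{-a,a\}^d$, and

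$$\mathbb P\big(\mathcal S(u)_i=a\big)=\operatorname{clip}\Big(\frac{a+u_i}{2a},\,0,\,1\Big).\tag{1}$$

This law does not depend on the signs of the noise, so reusing one noise vector throughout a round does not affect it. For $a=0$ the output is zero.

### 3.3 FedMRN as Biased SGD

The definitions give

$$w_{t+1}=w_t-\eta_t\bar g^t+e_t,\tag{2}$$

where $e_t=0$ unless step $t$ ends a round. The client drift at any step, and the aggregation error at the end of a round, are

$$x_k^t-w_t=\mathcal S(u_k^t)-\bar u^t,\qquad e_t=\frac1K\sum_{k\in\mathcal C}\mathcal S(v_k^t)-\bar v^t.\tag{3}$$

Each is an average of masked vectors over some clients, minus the unmasked average over all clients. The first biases the gradient in Eq. (2), and the second adds centered noise.

## 4 Convergence Analysis

This section states the assumptions and the two theorems. The proofs are in the Appendix.

**Assumption 1.** (Smoothness.) Each $\nabla F_k$ is $L$-Lipschitz.

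**Assumption 2.** (Bounded variance.) Given the past, including the points $x_k^t$, the gradients $g_1^t,\dots,g_N^t$ are independent with means $\nabla F_k(x_k^t)$. Moreover, $\mathbb E\|g_k^t-\nabla F_k(x_k^t)\|^2\le\sigma^2$.

**Assumption 3.** (Bounded gradient.) $\mathbb E\|g_k^t\|^2\le G^2$ for all $k$ and $t$.

**Assumption 4.** (Bounded error.) Every vector $u$ that the algorithm masks satisfies $\mathbb E\|\mathcal S(u)-u\|^2\le q^2\,\mathbb E\|u\|^2$.

**Assumption 5.** (Strong convexity.) Each $F_k$ is $\mu$-strongly convex.

Assumption 1 implies $F_k(y)\le F_k(w)+\langle\nabla F_k(w),y-w\rangle+\frac L2\|y-w\|^2$ for all $w,y$, which is the form printed in [1]. For differentiable convex functions the two forms are equivalent [13, Lemma 1.2.3 and Theorem 2.1.5].

We use the constants of [1]:

$$P=\frac{\sigma^2}{N}+4\,\frac{q^2(N-1)+N-K}{K(N-1)}\,S^2G^2,\qquad Q=4(1+q^2)(S-1)^2G^2 .$$

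**Theorem 1.** (Strongly convex.) *Suppose that Assumptions 1–5 hold and the masking is unbiased. Put $\kappa=L/\mu$, $\gamma=\max\{8\kappa,S\}-1$ and $\eta_t=\frac{2}{\mu(\gamma+t)}$, and start from $w_1$. Then for every $T\ge1$,*

$$\mathbb E F(w_T)-F^*\le\frac{\kappa}{\gamma+T}\left(\frac{2B_0}{\mu}+\frac{\mu(\gamma+1)}{2}\,\mathbb E\|w_1-w^*\|^2\right),\qquad B_0=P+\frac Q4 .$$

Theorem 1 of [1] is this inequality with $B=P+2Q+6L\Gamma$ in place of $B_0$, where $\Gamma=\frac1N\sum_k\big(F_k(w^*)-\min F_k\big)\ge0$. Since $B_0\le B$, its bound follows.

**Theorem 2.** (Non-convex.) *Suppose that Assumptions 1–4 hold and the masking is unbiased. Put $\eta_t=\eta=\frac1{L\sqrt T}$ and start from a fixed $w_0$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2L(F(w_0)-F^*)}{\sqrt T}+\frac P{\sqrt T}+\frac QT .$$

This is the bound in Theorem 2 of [1]. The next proposition connects both theorems to the noise prescribed there.

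**Proposition 1.** *Let $\mathcal S$ be the signed mask of Eq. (1).*

*(a) Suppose $\|g_k^t\|\le G$ almost surely. Then the masking is unbiased for the amplitudes of [1], namely $a=2\eta_0SG$ in Theorem 1 and $a=2\eta SG$ in Theorem 2.*

*(b) With the adaptive amplitude $a=\|u\|_\infty$ of [2], the masking is always unbiased, and Assumption 4 holds with $q^2=d-1$.*

*(c) In the setting of (a), Theorem 2 holds without Assumption 4 if we set $q^2=d$ and replace $S-1$ by $S$ in $Q$.*

**Remark 1.** We assume nothing beyond what the proofs in [1] use. Assumptions 2–4 are printed there without squares, but they are applied as second-moment bounds, with independent unbiased gradients at the points $x_k^t$. The proof of [1, Lemma 2] obtains unbiased masking from the almost sure bound in Proposition 1(a). The proof of [1, Lemma 5] uses Lipschitz gradients.

**Remark 2.** The statements of [1] also hold when read verbatim, but for a degenerate reason. A fixed amplitude gives $\|\mathcal S(0)\|=a\sqrt d$. Assumption 4 at $u=0$, with or without squares, then forces $a=0$ and hence $G=0$. The iterates stay at a stationary initial point, and the left side of each bound is zero.

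Our proofs make no use of this degeneracy, and Proposition 1(b) and (c) give instances free of it. Part (c) has no analogue for Theorem 1. With a fixed $a>0$, the server model stays in the lattice $w_1+\frac aK\mathbb Z^d$, which need not contain $w^*$.

**Remark 3.** Assumption 5 enters only through the PL inequality for $F$, Eq. (5) below. Theorem 1 therefore holds for non-convex local losses whenever $F$ satisfies Eq. (5) with $0<\mu\le L$ and $w^*$ is a minimizer of $F$.

## 5 Conclusion and Takeaways

We have derived both convergence guarantees for FedMRN from one descent inequality, with equal or better constants. Two points may carry over to other analyses modeled on [3]. When a distance bound is only used after multiplication by $L/2$, it is worth following the loss directly. When updates are compressed without bias, client drift and aggregation error can be bounded by the same computation.

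# Appendix

## A Notations and General Lemmas

### A.1 Additional Notations

For $1\le m\le N$, let

$$\rho_m=\frac1m\Big(q^2+\frac{N-m}{N-1}\Big).$$

Then $P=\sigma^2/N+4\rho_KS^2G^2$ and $Q=4\rho_1(S-1)^2G^2$. We may assume that the initial point is square integrable, since otherwise the bound in Theorem 1 is infinite. All expectations below are then finite.

### A.2 General Lemmas

Both lemmas are proved in Appendix E.

**Lemma 1.** *Let $y_1,\dots,y_N$ be random vectors measurable with respect to a $\sigma$-field $\mathcal H$. Given $\mathcal H$, let $\hat y_1,\dots,\hat y_N$ be independent with means $y_1,\dots,y_N$. Let $\mathcal C$ be a uniform $m$-element set of clients, independent of $(\mathcal H,\hat y_1,\dots,\hat y_N)$. Suppose that $\mathbb E\|y_k\|^2\le r^2$ and $\mathbb E\|\hat y_k-y_k\|^2\le q^2r^2$ for all $k$. Then $e=\frac1m\sum_{k\in\mathcal C}\hat y_k-\bar y$ satisfies*

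$$\mathbb E[e\mid\mathcal H]=0,\qquad \mathbb E\|e\|^2\le\rho_m r^2 .$$

**Lemma 2.** *Suppose that Assumptions 1–4 hold and the masking is unbiased. If $L\eta_t\le1$ and $\eta_i\le2\eta_t$ for $t_0\le i\le t$, then*

$$\mathbb E F(w_{t+1})\le\mathbb E F(w_t)-\frac{\eta_t}2\,\mathbb E\|\nabla F(w_t)\|^2+\frac{L\eta_t^2}2\,(P+L\eta_tQ).\tag{4}$$

## B Proof of Theorem 1

Since $\gamma+1\ge8\kappa$, we have $L\eta_t\le1/4$. Since $\gamma+1\ge S$, we have $\eta_i/\eta_t=1+\frac{t-i}{\gamma+i}\le2$ for $t_0\le i\le t$. Thus Lemma 2 applies, and $P+L\eta_tQ\le B_0$.

By Assumption 5, $F(y)\ge F(w)+\langle\nabla F(w),y-w\rangle+\frac\mu2\|y-w\|^2$. Minimizing both sides over $y$ gives

$$\|\nabla F(w)\|^2\ge2\mu\,(F(w)-F^*).\tag{5}$$

Write $\delta_t=\mathbb EF(w_t)-F^*$ and $s=\gamma+t\ge8$. Substituting Eq. (5) into Eq. (4) gives

$$\delta_{t+1}\le\Big(1-\frac2s\Big)\delta_t+\frac{2LB_0}{\mu^2s^2}.$$

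Let $V=\frac{2LB_0}{\mu^2}+\frac{L(\gamma+1)}2\,\mathbb E\|w_1-w^*\|^2$. Smoothness at $w^*$ gives $\delta_1\le\frac L2\mathbb E\|w_1-w^*\|^2\le\frac V{\gamma+1}$. If $\delta_t\le V/s$, then

$$\delta_{t+1}\le\frac{(s-2)V}{s^2}+\frac V{s^2}=\frac{(s-1)V}{s^2}\le\frac V{s+1}.$$

By induction, $\delta_T\le V/(\gamma+T)$, which is the stated bound. ∎

## C Proof of Theorem 2

The learning rate is constant and $L\eta=1/\sqrt T\le1$, so Lemma 2 applies. Sum Eq. (4) over $t=0,\dots,T-1$, use $F(w_T)\ge F^*$, and divide by $\eta T/2$:

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2(F(w_0)-F^*)}{\eta T}+L\eta P+L^2\eta^2Q .$$

Substituting $\eta=1/(L\sqrt T)$ finishes the proof. ∎

## D Proof of Proposition 1

If $\|u\|_\infty\le a$, no clipping occurs in Eq. (1). Since $\|\mathcal S(u)\|^2=da^2$, we then have, given the past,

$$\mathbb E\,\mathcal S(u)=u,\qquad\mathbb E\|\mathcal S(u)-u\|^2=da^2-\|u\|^2.\tag{6}$$

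(a) Each argument of $\mathcal S$ is a sum of at most $S$ terms $-\eta_ig_k^i$. Each term has norm at most $\eta_0G$, where $\eta_0=\eta$ in Theorem 2. Hence $\|u\|_\infty\le\eta_0SG\le a$, and Eq. (6) applies.

(b) Eq. (6) applies, and $d\|u\|_\infty^2-\|u\|^2\le(d-1)\|u\|^2$.

(c) Assumption 4 is needed only for the two applications of Lemma 1 in Appendix E.2. By (a) and Eq. (6), both remain valid with $r=a=2\eta SG$ and $q^2=d$. ∎

## E Proof of Lemmas

### E.1 Proof of Lemma 1

Realize $\mathcal C$ as $\{\pi(1),\dots,\pi(m)\}$ for an independent uniform permutation $\pi$, and put $Z_i=y_{\pi(i)}-\bar y$. Then

$$m\,e=\sum_{i=1}^mZ_i+\sum_{k\in\mathcal C}(\hat y_k-y_k),$$

and both sums are centered given $\mathcal H$. Let $\alpha=\mathbb E\|Z_1\|^2=\frac1N\sum_k\mathbb E\|y_k\|^2-\mathbb E\|\bar y\|^2\le r^2$. The vectors $Z_1,\dots,Z_N$ are exchangeable and sum to zero, so $\mathbb E\langle Z_i,Z_j\rangle=-\alpha/(N-1)$ for $i\ne j$.

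Given $\mathcal H$ and $\pi$, the errors $\hat y_k-y_k$ are independent and centered, so every cross term that contains one vanishes. Therefore

$$m^2\,\mathbb E\|e\|^2\le m\alpha-\frac{m(m-1)}{N-1}\alpha+mq^2r^2=m\,\frac{N-m}{N-1}\,\alpha+mq^2r^2\le m^2\rho_mr^2 .\qquad∎$$

### E.2 Proof of Lemma 2

The vectors $u_k^t$ and $v_k^t$ are sums of at most $S-1$ and $S$ terms $-\eta_ig_k^i$, respectively. Assumption 3 and the triangle inequality for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$ give

$$\mathbb E\|u_k^t\|^2\le\big(2\eta_t(S-1)G\big)^2,\qquad\mathbb E\|v_k^t\|^2\le(2\eta_tSG)^2 .$$

By Assumption 4, Lemma 1 applies to the two expressions in Eq. (3), with $m=1$ and $m=K$ respectively. In each case $\mathcal H$ is the past just before masking. We obtain

$$\frac1N\sum_k\mathbb E\|x_k^t-w_t\|^2\le\eta_t^2Q,\qquad\mathbb E\|e_t\|^2\le4\rho_K\eta_t^2S^2G^2.\tag{7}$$

Lemma 1 also shows that $e_t$ is centered given everything up to and including the gradients $g_k^t$.

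Let $h=\frac1N\sum_k\nabla F_k(x_k^t)$ and $z=\eta_t(h-\bar g^t)+e_t$, so that Eq. (2) reads $w_{t+1}=w_t-\eta_th+z$. The vector $z$ is centered given everything up to and including the points $x_k^t$. Its two summands are orthogonal in expectation, by the centering of $e_t$. Assumption 2 gives $\mathbb E\|h-\bar g^t\|^2\le\sigma^2/N$. Combining these facts with Eq. (7), Jensen's inequality and Assumption 1, we get

$$\mathbb E\|z\|^2\le\eta_t^2P,\qquad\mathbb E\|h-\nabla F(w_t)\|^2\le\frac{L^2}N\sum_k\mathbb E\|x_k^t-w_t\|^2\le L^2\eta_t^2Q.\tag{8}$$

Finally, smoothness of $F$, the centering of $z$ and $L\eta_t\le1$ give

$$
\begin{aligned}
\mathbb EF(w_{t+1})&\le\mathbb E\Big[F(w_t)-\eta_t\langle\nabla F(w_t),h\rangle+\frac{\eta_t}2\|h\|^2+\frac L2\|z\|^2\Big]\\
&=\mathbb E\Big[F(w_t)-\frac{\eta_t}2\|\nabla F(w_t)\|^2+\frac{\eta_t}2\|h-\nabla F(w_t)\|^2+\frac L2\|z\|^2\Big].
\end{aligned}
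$$

Inserting Eq. (8) yields Eq. (4). ∎
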